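# A Worst-Case Efficient Algorithm for the Seat Order of the Classical Divisor Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divisor method awards $k$ seats to $n$ parties in a definite order, and this order lists the apportionments for all house sizes up to $k$. For the classical methods, the final apportionment can be found in time $O(n)$. The order, however, is usually computed with a priority queue, at logarithmic cost per seat.

We show that the queue is unnecessary for all classical methods, and more generally for every fixed divisor sequence that satisfies an arithmetic separation condition. For arbitrary real votes, our deterministic algorithm finds the order in worst-case time $O(n+k)$ plus one sort of at most $8n$ numbers. It runs on a real RAM that can round numbers of size $O(\sqrt k)$. For $k\ge 2n$, neither term can be avoided.

For the classical methods we also obtain time $O(k+n\log n\log\log n)$ without any rounding of reals, and time $O(k+n\log n)$ on a word RAM with word-sized votes.

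## 1 Introduction

A divisor method distributes $k$ *seats* among $n$ *parties* with *votes* $v_1,\dots,v_n$ one at a time. Each seat goes to the party whose votes, divided by a number that grows with the seats it already holds, are largest. See [BY01; Puk14] for the theory. Often only the totals matter, but sometimes we need the whole sequence of recipients, which we call the *seat order*:

- Ministries in Northern Ireland are picked by the parties in seat order [OGE05].
- Stride scheduling [WW95] gives processor time to a fixed set of clients in the seat order of the method of greatest divisors.
- The prefixes of the seat order are the apportionments for all smaller houses, so it describes the effect of the house size completely.

Jones, Ohlinger and Wilson [JOW25] study which sequences arise in this way. We study the cost of computing them.

The textbook algorithm keeps the parties in a priority queue and takes time $O(n+k\log n)$. Cheng and Eppstein [CE14] compute the totals in time $O(n)$ for almost linear divisor sequences. Reitzig and Wild [RW15] reach the same bound with the much simpler algorithm SandwichSelect. Both algorithms gain their speed by counting most seats without looking at them, so the order is lost. This raises a question that we have not seen addressed:

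> Is the factor $\log n$ per seat the price of knowing the order?

Computing the seat order means sorting numbers $d_j/v_i$, where $d_j$ are the divisors. It is thus a multiplicative relative of sorting $X+Y$. For two sets of $n$ numbers, that problem has recently been solved in expected quadratic time [XY26b]. The best deterministic bound we know for the real RAM without rounding is $O(\log n/\sqrt{\log\log n})$ per output [Tur26]. We want constant time per seat in the worst case, and we want it also when $k$ is far smaller than $n^2$.

We achieve this, up to one sort of $O(n)$ numbers, for all *classical* methods, by which we mean the eight in Table 1 of [RW15]. The property we use is that a short product of ratios of divisors cannot be very close to $1$ without being equal to $1$. The votes may be arbitrary positive reals.

The algorithm combines this Liouville-type gap with ball growing, a technique from network decomposition [Awe85; AP90]. Our trade-off between radius and overlap is a deterministic, weighted analogue of the one for exponential-shift clustering [MPVX15].

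Section 2 fixes the problem and the machine. Section 3 develops the algorithm, and Section 4 compares it with the alternatives. The appendices treat the scope of our assumption and contain the remaining proofs.

## 2 Seat Orders Formalized

We follow the notation of [RW15]. Fix a *divisor sequence* $d=(d_j)_{j\ge0}$, nonnegative, strictly increasing and unbounded, whose terms are available in constant time. A pair $e=(i,j)$ is a *claim* of party $i$, and its *value* is
$$a_e=a_{i,j}=d_j/v_i .$$

Sort all claims by value, breaking ties by party index. The first $k$ claims are *winning*, and the sequence of their parties is the seat order. We write $a^*$ for the value of the last winning claim. Party $i$ has $s_i$ winning claims, namely those with $j<s_i$. Let $m\le\min\{n,k\}$ be the number of parties with $s_i\ge1$.

If $d_0=0$, the first $n$ seats go to parties $1,\dots,n$, and the rest is the seat order of $(d_1,d_2,\dots)$. We therefore assume $d_0>0$. Conditions on a sequence that starts with $0$ refer to the shifted sequence.

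Our machine is a real RAM. It has exact field operations and comparisons on reals, and the usual operations on integers of $O(\log(n+k))$ bits. As in [CE14; RW15], it can take floors of reals. We need only *short floors*, whose argument is nonnegative and $O(\sqrt k)$.

**Definition 1.** A *quotient* is an expression
$$\rho=\prod_{t=1}^{T}\frac{d_{j_t}}{d_{j'_t}},\qquad\text{and its \emph{weight} is}\qquad H=\prod_{t=1}^{T}(j_t+2)(j'_t+2).$$
The empty product is allowed. The sequence $d$ is *separated* if there is an integer $c\ge1$ such that every quotient with $\rho>1$ satisfies
$$1+H^{-c}\le\rho\le H^{c}.\tag{1}$$

Products and reciprocals of quotients are quotients. Weights multiply under products and do not change under reciprocals.

Call $d$ *power-rational* if there are integers $q,b\ge1$ with $d_j^{\,q}=x_j/y_j$, where $x_j,y_j\le(j+2)^b$ are positive integers computable in constant time. All classical sequences are power-rational, and all power-rational sequences are separated; see Appendix A.

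From now on, $d$ is separated with constant $c$. Let $N$ be the least power of two with $N^2\ge8k$, so that $4\le N<6\sqrt k$. Once $a^*$ is known, we multiply all votes by it. This preserves the seat order and makes $a^*=1$. Then
$$N^{-2c}\le a_e\le1\qquad\text{for every winning claim } e.\tag{2}$$
Indeed, $(i,s_i)$ is not winning, so $d_{s_i}/v_i\ge1$. By (1), $a_{i,j}\ge d_0/d_{s_i}\ge(2k+4)^{-c}\ge N^{-2c}$.

## 3 Fast Seat Orders by Rescaling

In this section, all claims are winning claims. Radix sort on the first $O(\log k)$ bits of their values takes time $O(k)$. It leaves groups of nearly equal values, and these groups may be large. Sorting each by comparisons would bring the logarithmic factor back.

Different groups, however, often pose the same sorting problem. Take $d_j=j+1$ and three parties with votes very close to $2$, $3$ and $6$. The group near $1$ consists of $2/v_1$, $3/v_2$ and $6/v_3$. The group near $1/2$ consists of $1/v_1$ and $3/v_3$, and doubling these gives two members of the first group. Likewise, tripling the group near $1/3$ gives $3/v_2$ and $6/v_3$. Sorting three numbers therefore orders all groups. The following notions capture this.

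A *bucketing* is a partition of the claims into a list of nonempty *buckets*, such that values in earlier buckets are strictly smaller than values in later ones. For an integer $u\ge1$, it is *$u$-fine* if any two values in the same bucket differ by a factor of at most $1+N^{-15cu}$.

A *key table* for a bucketing is a list of at most $k$ reals in $[N^{-3c},2)$, called *keys*, together with a pointer from each claim $e$ to a key $\kappa(e)$. We require that each bucket $B$ has a *scale* $\sigma(B)>0$ with
$$\kappa(e)=\sigma(B)\,a_e\qquad\text{for all } e\in B.\tag{3}$$
Within a bucket, keys thus have the same ratios, order and ties as values.

Suppose the keys have been sorted by $\varphi(\kappa)$ for a nondecreasing function $\varphi$. To *refine by $\varphi$*, we replace the numbers $\varphi(\kappa)$ by their ranks, equal numbers getting equal ranks. We then split each bucket according to the rank of $\varphi(\kappa(e))$. Two counting sorts do this for all buckets together in time $O(k)$. By (3), the result is again a bucketing.

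We would like to use one key per party, as in the example. The obstacle is that scales need not be consistent. If we pass from bucket to bucket through shared parties and return to the start, the ratios of divisors along the way multiply to a number close to $1$, but perhaps not equal to $1$. Separation rules this out for short round trips. So we cut the set of buckets into clusters of small radius and give each party one key for every cluster it appears in. Finer buckets allow larger clusters, and hence fewer keys.

**Lemma 2.** *Let $d$ be separated and $u\ge1$ an integer. Given a $u$-fine bucketing, we can compute a key table for it with at most*
$$4m\,(k/m+1)^{1/u}$$
*keys. The computation is deterministic, takes no floors of reals, and needs time $O(k)$ with a constant independent of $u$.*

The construction and its proof are in Appendix B.

With $u$ about $\log_2(k/m)$, only $O(m)$ keys remain. But making the buckets that fine by radix sort on the values would cost $O(u)$ per claim. We avoid this by applying the lemma twice. The first application, with $u=2$, leaves only $O(\sqrt{km})$ keys, and for so few keys we can afford the additional digits.

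**Algorithm 1:** RescaleSort$_d(\mathbf v,k)$

- **Step 1** Find $a^*$, the winning claims and $m$. Multiply the votes by $a^*$.
- **Step 2** Put all winning claims into one bucket. Give each claim its own value as its key.
- **Step 3** For $u=2$, and then for $u=u^*:=\lceil\log_2(k/m+1)\rceil$:
  - **Step 3.1** Radix sort the keys in base $N$ by $\varphi(\kappa)=\lfloor N^{18cu}\kappa\rfloor$.
  - **Step 3.2** Refine the bucketing by $\varphi$.
  - **Step 3.3** Replace the key table by the one from Lemma 2.
- **Step 4** Sort the keys exactly, and refine by $\varphi(\kappa)=\kappa$.
- **Step 5** Order each bucket by party index, and output the parties of all claims.

**Theorem 3.** *Let $d$ be a fixed separated divisor sequence. On a real RAM with short floors, Algorithm 1 computes the seat order for any positive real votes. It takes worst-case time $O(n+k)$ plus the time for one sort of at most $8\min\{n,k\}$ reals, and hence time $O(k+n\log n)$.*

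**Proof.** We first show correctness. Step 2 yields a key table by (2).

After Step 3.2, two claims in the same bucket have keys that differ by less than $N^{-18cu}$. Both keys are at least $N^{-3c}$, so their ratio is at most
$$1+N^{3c-18cu}\le1+N^{-15cu}.$$
By (3), their values have the same ratio. The bucketing is therefore $u$-fine, and Lemma 2 applies in Step 3.3.

After Step 4, all values in a bucket are equal. Step 5 thus lists the claims by value and then by party, as required.

Now consider the running time. Frederickson and Johnson [FJ82] select the $k$th smallest element of $n$ sorted lists, given constant-time access, in time $O(n+p\log(2k/p))$ with $p=\min\{n,k\}$. Their algorithm only compares elements, and the bound is $O(n+k)$. This gives $a^*$; for almost linear sequences, SandwichSelect could be used instead. We list the claims of value below $a^*$ by scanning each party's sequence, and fill up with claims of value $a^*$ in order of party index. So Step 1 takes time $O(n+k)$.

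In Step 3.1 we never form $\varphi(\kappa)$ as a single integer. We start with $x=\kappa<2$ and repeatedly record $\lfloor x\rfloor$ and replace $x$ by $N(x-\lfloor x\rfloor)$. This produces the base-$N$ digits using floors of numbers below $N$. For $M$ keys, Step 3.1 therefore takes time $O(u(M+N))$.

In the first pass, $u=2$ and $M=k$, so this is $O(k)$. In the second pass, Lemma 2 gives $M\le4m\sqrt{k/m+1}\le6\sqrt{km}$. Since $N<6\sqrt k$ and $u^*=O(\sqrt{k/m})$, the time is again $O(k)$.

All refinements and both applications of Lemma 2 take time $O(k)$. Step 5 takes time $O(n+k)$ with two counting sorts. Finally, the number of keys sorted in Step 4 is at most $4m(k/m+1)^{1/u^*}\le8m$. ∎

**Corollary 4.** *Under the assumptions of Theorem 3, the following hold for $n\ge2$.*

1. *For $k\ge2n$, the worst-case complexity of the seat order is $\Theta(k+S(n))$, where $S(n)$ is the complexity of sorting $n$ reals on the same machine.*
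2. *After $O(n\log n)$ preprocessing, the seats can be reported one by one in constant worst-case time each, without knowing $k$ in advance.*

**Proof.** The upper bound in (1) follows from Theorem 3, by sorting eight lists of at most $n$ keys and merging them. For the lower bound, the output has length $k$. Moreover, we can map any $n$ reals affinely into $[1,\theta]$, where $1<\theta<d_1/d_0$, and use them as votes. Then $a_{i,0}<a_{i',1}$ for all $i,i'$, so the first $n$ seats sort the votes. If the original sequence starts with $0$, the next $n$ seats do.

For (2), precompute the first $\lceil n\log_2n\rceil$ seats. Whenever $k$ seats are known, compute the first $2k$ in the background while reporting those not yet reported. There are at least $k/2$ of these, and the computation takes $O(k)$ steps. ∎

## 4 Comparison of Algorithms

Unit-cost floors and real arithmetic can hide a great deal of work. The next theorem, proved in Appendix C, shows that our speedup depends on neither.

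**Theorem 5.** *Let $d$ be a fixed power-rational divisor sequence and $n\ge4$. The seat order can be computed deterministically in worst-case time*

1. *$O(k+n\log n\log\log n)$ for real votes, on a real RAM without floors of reals;*
2. *$O(k+n\log n)$ for $w$-bit integer votes, on a word RAM with multiplication and division and any word size $w\ge\log_2(n+k)$.*

The first bound is $\Theta(k)$, and thus optimal, as soon as $k\ge n\log n\log\log n$. For $2n\le k$ below that threshold, it is within a factor $O(\log\log n)$ of optimal, since sorting needs $\Omega(n\log n)$ comparisons on that machine.

Apart from the priority queue, the obvious competitor is to list the winning claims and pass their values to a general sorting algorithm. The following table shows the resulting bounds for the classical methods.

| Machine | Earlier techniques | RescaleSort |
|---|---|---|
| Real RAM, no floors | $O(n+k\log n)$, priority queue | $O(k+n\log n\log\log n)$ |
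| Real RAM, floors | $O(n+k\sqrt{\log k})$ with unbounded floors [Han18] | $O(k+n\log n)$ with short floors |
| Word RAM, any $w$ | $O(n+k\log\log k)$ [Han04]; expected $O(n+k\sqrt{\log\log k})$ [HT02] | $O(k+n\log n)$ |

The closest work on structured inputs concerns sorting $X+Y$ with $|X|=|Y|=n$. Fredman [Fre76] showed that $O(n^2)$ comparisons suffice. Turkcan [Tur26] gives a deterministic real-RAM algorithm with time $O(n^2\log n/\sqrt{\log\log n})$. With randomization, Zamir obtains expected time $O(n^2\log\log n)$ (see Table 1 of [XY26a]), and [XY26b] reaches expected time $O(n^2)$ using word operations.

These bounds allow an arbitrary set $Y$, and we do not improve on them in that generality. In our terms, they concern about $n^2$ seats. For separated sequences, Theorem 3 achieves constant time per output deterministically, and it does so from $k=n\log n$ on.

Our comparison is asymptotic. We have run no experiments and have not optimized constants. If the sequence is power-rational and the votes are integers of size $k^{O(1)}$, one radix sort already finds the seat order. The difficulty lies in votes of high or unlimited precision.

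## 5 Conclusion

For the classical divisor methods, on a real RAM with short floors, the seat order costs no more than writing it down and sorting $O(n)$ numbers. The logarithmic factor of the iterative method is therefore not the price of knowing the order.

Two questions remain. We do not know whether the factor $\log\log n$ in Theorem 5 can be removed. We also do not know whether Theorem 3 holds for every almost linear sequence in the sense of [RW15]. Almost linearity does not imply separation, and we have not covered $d_j=j+\beta$ with transcendental $\beta$.

## A The Scope of Separation

The sequences of smallest divisors, greatest divisors, Sainte-Laguë, modified Sainte-Laguë, Imperiali, the Danish method and the harmonic mean consist of rationals with polynomially bounded numerators and denominators. Equal proportions has $d_j^2=j(j+1)$. So all classical sequences are power-rational.

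The power means $d_j=\bigl((j^p+(j+1)^p)/2\bigr)^{1/p}$ with a fixed integer $p\ne0$ are power-rational too, with $q=|p|$.

**Lemma 6.** *Every power-rational sequence is separated. So is $d_j=j+\beta$ for every fixed real algebraic $\beta>0$.*

**Proof.** Let $\rho>1$ be a quotient of weight $H$. It is nonempty, so $H\ge4$.

If $d$ is power-rational, then $\rho^q=P/Q$ with positive integers $P,Q\le H^b$. Hence $\rho\le H^b$ and
$$\rho\ \ge\ (1+H^{-b})^{1/q}\ \ge\ 1+\frac{H^{-b}}{2q}\ \ge\ 1+H^{-b-q}.$$

Now let $\beta$ be algebraic of degree $g$. Choose a positive integer $\nu$ such that $\nu\beta$ is an algebraic integer. Choose an integer $b$ such that, for all $j$, both $d_j/d_0$ and the absolute values of all conjugates of $\nu d_j$ are at most $(j+2)^b$. Then $\rho\le H^b$.

Moreover, $\rho=P/Q$ for positive algebraic integers $P,Q\in\mathbb Q(\beta)$ whose conjugates have absolute value at most $H^b$. The norm of $P-Q$ is a nonzero integer, so $P-Q\ge(2H^b)^{-(g-1)}$. This is Liouville's argument, and it gives $\rho-1\ge(2H^b)^{-g}\ge H^{-(b+1)g}$. ∎

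## B Proof of Lemma 2

We consider only the $m$ parties with $s_i\ge1$. Give party $i$ the *delay* and *budget*
$$\ell_i=\Bigl\lceil\frac{\log_2(s_i+1)}{u}\Bigr\rceil,\qquad b_i=2^{\ell_i+1}.$$
Then $1\le\ell_i\le s_i$, and
$$s_i+1\le2^{u\ell_i},\qquad b_i\le4(s_i+1)^{1/u}\le8s_i,\qquad\sum_ib_i\le8k\le N^2.\tag{4}$$

### B.1 The Construction

We build clusters of buckets one after another, each in rounds $r=0,1,2,\dots$. Initially all buckets are *unused*.

To *add* a bucket $B$ with scale $\sigma(B)$ in round $r$, we mark it used and go through its claims $e=(i,j)$. If party $i$ has no key in the current cluster yet, we create the key $\kappa_i:=\sigma(B)a_e$, set $\tau_i:=r$, and schedule $i$ for round $r+\ell_i$. In either case, we point $e$ to $\kappa_i$.

**Algorithm 2:** While there is an unused bucket $B_0$:

- **Step 1** Open a new cluster. In round $0$, add $B_0$ with scale $1$.
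- **Step 2** For $r=1,2,\dots$, until the cluster is closed:
  - **Step 2.1** *Finish* each party $i$ scheduled for round $r$. That is, go through its claims $e$, and whenever the bucket of $e$ is unused, add it with scale $\kappa_i/a_e$.
  - **Step 2.2** If the number of keys in this cluster is at most the total budget of the parties finished in it, close the cluster and discard the remaining schedule.

Every cluster is eventually closed, at the latest when all parties with a key in it are finished. Every bucket is added exactly once, so every claim gets a pointer. The key table consists of the keys of all clusters.

### B.2 The Number of Keys

After party $i$ is finished, all buckets containing its claims are used. It gets no key in any later cluster, so each party is finished at most once overall. By the closing rule, (4) and concavity, the number of keys is at most
$$\sum_ib_i\ \le\ 4\sum_i(s_i+1)^{1/u}\ \le\ 4m\,(k/m+1)^{1/u}.$$
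It is also at most $k$, because each claim creates at most one key.

### B.3 Clusters Close Early

Fix a cluster, and let $R$ be the round in which it is closed. We show that
$$2^R\le N^2.\tag{5}$$
Let $i$ range over the parties that have a key in this cluster. For all $r\ge0$, put
$$U(r)=\bigl|\{i:\tau_i\le r\}\bigr|,\qquad F(r)=\sum_{i:\ \tau_i+\ell_i\le r}b_i.$$

For $1\le r\le R$, these are the two quantities compared in Step 2.2. Also $F(0)=0<U(0)$. Hence $F(r)<U(r)$ for all $r<R$. On the other hand, summing geometric series gives
$$\sum_{r\ge0}2^{-r}\bigl(F(r)-U(r)\bigr)=2\sum_i\bigl(b_i2^{-\tau_i-\ell_i}-2^{-\tau_i}\bigr)=2\sum_i2^{-\tau_i}\ \ge\ 2,$$
since some party has $\tau_i=0$.

On the left, the terms with $r<R$ are negative. By (4), the others sum to at most $2\cdot2^{-R}N^2$. This proves (5).

### B.4 The Scales Are Consistent

Keep the cluster fixed. Let $z$ be the value of some claim in $B_0$, and let $\lambda=1+N^{-15cu}$. We claim that every bucket $B$ added in round $r$ has these two properties:

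1. $\sigma(B)$ is a quotient of weight at most $2^{2ur}$.
2. $\lambda^{-(r+1)}\le\sigma(B)a_e/z\le\lambda^{r+1}$ for all $e\in B$.

Both hold for $B_0$, because its scale is $1$ and the bucketing is $u$-fine.

Any other bucket $B$ is added through a claim $(i,j)$ of a party finished in round $r$. The key $\kappa_i$ was created from a claim $(i,j')$ in a bucket $B'$ added in round $r-\ell_i<r$. Thus
$$\sigma(B)=\frac{\kappa_i}{a_{i,j}}=\sigma(B')\,\frac{d_{j'}}{d_j}.$$
Since $j,j'<s_i$, we have $(j+2)(j'+2)\le(s_i+1)^2\le2^{2u\ell_i}$. Property 1 follows by induction.

Also by induction, $\sigma(B)a_{i,j}=\kappa_i$ is within a factor $\lambda^{r-\ell_i+1}\le\lambda^r$ of $z$. All values in $B$ are within a factor $\lambda$ of $a_{i,j}$. This gives property 2.

We can now verify (3). Let $e=(i,j)$ be any claim in a bucket $B$ of the cluster, and let $\kappa_i$ have been created from $(i,j')\in B'$. Consider
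$$\rho:=\frac{\sigma(B)\,a_e}{\kappa_i}=\frac{\sigma(B)}{\sigma(B')}\cdot\frac{d_j}{d_{j'}}.$$
The vote $v_i$ has cancelled. By property 1 and (5), $\rho$ is a quotient of weight
$$H\le2^{4uR}(k+1)^2\le N^{8u+4}\le N^{12u}.$$

By property 2, both $\rho$ and $1/\rho$ are at most $\lambda^{2R+2}$. From (5) and $N\ge4$ we get $2R+2\le4\log_2N+2\le N^2$. Therefore
$$\lambda^{2R+2}\le\exp\bigl(N^{2-15cu}\bigr)\le1+2N^{2-15cu}<1+N^{-12cu}\le1+H^{-c}.$$
By (1), neither $\rho$ nor $1/\rho$ can exceed $1$. So $\rho=1$, which is (3).

The same estimate gives $\lambda^{R+1}<2$. By property 2, every key lies in $(z/2,\,2z)$, and by (2) this interval is contained in $[N^{-3c},2)$. We have thus constructed a key table.

### B.5 Running Time

We compute $\ell_i$ and $b_i$ in time $O(s_i)$ from the bit length of $s_i$. Every bucket is scanned once, when it is added. The claims of every party are scanned at most once more, when it is finished.

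The schedule is an array of lists indexed by rounds. Maintaining it, and resetting it and the parties' marks when a cluster is closed, costs constant time per key. All of this takes time $O(k)$.

It remains to count the rounds, some of which may be empty. The closing test can become true only in a round in which a party is finished. Trace such a party back to $B_0$, passing each time to the party that added the bucket in which the current one got its key. This yields distinct finished parties whose delays sum to $R$. Each party is finished at most once overall, so all clusters together execute Step 2.1 at most $\sum_i\ell_i\le k$ times. ∎

## C Implementing the Algorithm on Other Machines

We prove Theorem 5. Replacing $d_j$ by $d_j^{\,q}$ and $v_i$ by $v_i^{\,q}$ preserves the seat order, so we may assume $d_j=x_j/y_j$. Below, $v_i$ denotes the votes after Step 1 of Algorithm 1.

Every key of party $i$ has the form $f/v_i$ with a rational *coefficient* $f$. For the initial keys, and for keys created in the first bucket of a cluster, $f=d_j$. Otherwise, suppose the key is created from $(i,j)$ in a bucket that was added through $(i',j')$. Then $f=f'd_j/d_{j'}$, where $f'$ is the coefficient of $\kappa_{i'}$.

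So we need not store scales explicitly. Each new coefficient comes from an earlier one by one multiplication with a fraction of $O(\log N)$ bits. By (5) and property 1 in Appendix B.4, the unreduced coefficients produced with parameter $u$ have $O(u\log N)$ bits. In particular, all keys handled in Step 3.1 have coefficients of $O(\log N)$ bits.

### C.1 Real RAM without Floors

Floors of reals occur only in Step 3.1, where we need the digits of $\lfloor N^Df/v_i\rfloor$ for $D=18cu$. Fix an integer constant $C$ with $f\le N^C$ for all these keys.

For each of the $m$ parties, we compute once the binary expansion of $1/v_i\le1/d_0$ to $O(u^*\log N)$ bits, by repeated doubling and comparison. In either pass, we can then read off $Z=\lfloor N^{D+C}/v_i\rfloor$ in time $O(D)$. We have
$$\frac{fZ}{N^C}\ \le\ \frac{N^Df}{v_i}\ <\ \frac{fZ}{N^C}+1.$$
The desired floor is therefore $T$ or $T+1$, where $T=\lfloor fZ/N^C\rfloor$.

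The numerator and denominator of $f$ have $O(1)$ digits, so $T$ and $T+1$ can be computed with $O(D)$ integer operations. We convert $(T+1)/N^D$ to a real by Horner's rule, and one comparison with the key decides between the two candidates. Thus Step 3.1 keeps its running time.

With $s=k/m$, the expansions add time
$$O(mu^*\log N)=O\bigl(m\log(2s)\,(\log m+\log(2s))\bigr).$$
Here $m\log^2(2s)=O(k)$. The term $m\log m\log(2s)$ is $O(n\log n\log\log n)$ if $s\le\log^2m$. Otherwise it is at most $m\sqrt s\log(2s)=O(k)$. This proves the first bound.

### C.2 Word RAM

All values, and all keys handled in Step 3.1, are fractions of $O(1)$ words. We compare them by cross-multiplication and obtain their digits by long division, in constant time per digit.

The last key table has at most $8m$ keys, each a fraction of $O(u^*)$ words. Creating them takes time $O(mu^*)$. Two distinct keys differ by at least the reciprocal of the product of their denominators. Binary expansions of $O(u^*)$ words therefore determine their order, including ties. Schoolbook division computes all these expansions in time $O\bigl(m(u^*)^2\bigr)=O(k)$.

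Multikey Quicksort with exact median pivots sorts $M$ strings of $L$ words in worst-case time $O(M(\log M+L))$ [BS97]. Step 4 thus takes time $O(m\log m+mu^*+k)=O(k+n\log n)$, which proves the second bound. ∎
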